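# Low Discounting and the Lower Long-Run Average Value: A Converse to the Mertens–Neyman Theorem

Claude

*Autonomous unpublished manuscript*

Consider a zero-sum stochastic game with bounded payoffs and a possibly infinite state space. Mertens and Neyman proved that the undiscounted game has a value, in the uniform and the limiting-average senses at once, if the sup-norm distances between its discounted value functions satisfy a summability condition. It is proved that no weaker condition on these distances suffices. Every game that violates the condition has a twin, with countably many states and actions, that has the same distances for all discount factors $\lambda\ge 1/2$ and has no such value. For Borel dynamic programming problems, a strictly weaker condition is shown to suffice. The results are applied to rates of convergence. Let the discounted values converge uniformly at rate $O(\omega(T))$, where $T=\lambda/(1-\lambda)$, $\omega$ decreases to $0$, and $T\omega(T)$ is nondecreasing. All such games have a value iff $\int^\infty\omega\,dT/T<\infty$. All such dynamic programming problems have a value iff $\int^\infty[\omega/\log(1/\omega)]\,dT/T<\infty$. *Journal of Economic Literature* Classification Numbers: C61, C73.

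## 1. INTRODUCTION

A patient player may discount the future slightly, or he may not discount it at all. Much of the theory of stochastic games asks when the two attitudes lead to the same value. Bewley and Kohlberg (1976) proved that the discounted values of a finite game converge. Mertens and Neyman (1981) proved that the limit is the value of the undiscounted game. Their theorem covers infinite state and action sets, provided that the distances between the discounted value functions are summable along arbitrarily fine geometric grids of horizons.

Lehrer and Monderer (1994b) examined the one-player case, *dynamic programming* (DP), without this condition. They proved that a weak limit of the discounted values must be the Markov *upper* long-run average value. The *lower* value behaves differently. Examples of Lehrer and Monderer (1994a) and Monderer and Sorin (1993) show that it can fall short of the limit even when the convergence is uniform. Thus uniform convergence is too little and the Mertens–Neyman condition is enough, and one would like to know where the boundary lies.

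Later work has taken other routes. Renault (2011) and Venel and Ziliotto (2016) obtained undiscounted values in DP from compactness and equicontinuity assumptions. Mertens, Neyman, and Rosenberg (2009) treated absorbing games, and Li and Venel (2016) treated recursive games. Ziliotto (2016) extended to games the Tauberian theorem of Lehrer and Sorin (1992), which links discounted and finite-horizon values. As far as we know, it has not been determined whether the Mertens–Neyman condition itself can be weakened, for two players or for one.

This paper answers both questions, for bounded payoffs. For two players the condition cannot be weakened at all. Whenever the distances between the discounted values of a game violate it, the very same distances arise in a countable game that has no value. For one player it can be weakened. A single sequence of horizons is enough, and the ratios of consecutive horizons may tend to infinity.

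As a consequence we find the exact rates of uniform convergence that guarantee a value, among rates $\omega$ with $T\omega(T)$ nondecreasing. For instance, the rate
$$\omega(T)=\frac{1}{\log T\,(\log\log T)^a}$$
guarantees a value in DP iff $a>0$, and in games iff $a>1$. At the rate $1/\log T$ there is a deterministic DP problem whose upper value is $1$ and whose lower value is $0$.

The reason for the difference is the following. Suppose the discounted values are within $\varepsilon$ of their limit near horizon $T$. A lone decision maker who plays optimally for that horizon already does well after a large multiple of $\varepsilon T$ stages. He can therefore skip most horizons. An opponent can profit from any fixed proportional error in the horizon for which a player is optimizing. He can force the player to pass through every scale and to pay for each step.

Three limits of the results should be stated. First, the converse concerns conditions on distances. An individual game may have a value for other reasons, for example through the form of the Mertens–Neyman theorem that uses subsolutions (see Oliu-Barton, 2014). Second, when the discounted values converge uniformly, the general converse disproves the limiting-average part of the definition of value. We disprove the uniform part as well in the case of rates. Third, for one player we prove optimality only among rates.

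Our game combines the absorbing moves of the Big Match (Blackwell and Ferguson, 1968) with the Fréchet–Kuratowski embedding of a metric space. Building a game around prescribed discounted values is an idea used by Vigeral (2013). Our DP example is a quantitative relative of the two examples cited above. Concatenating blocks with summable losses goes back at least to Lehrer and Monderer (1994b) and Renault (2011).

Section 2 collects notation and two lemmas. Section 3 describes the model and states the results. Section 4 constructs a game with prescribed discounted values and reduces Theorem A to a lemma about that game. Section 5 proves the lemma. Section 6 treats one player. Section 7 applies the results to rates of convergence.

## 2. PRELIMINARIES

The symbol $\|\cdot\|$ denotes the supremum norm over states. We label a discount factor $\lambda\in[1/2,1)$ by its *horizon* $T=\lambda/(1-\lambda)\in[1,\infty)$. For a bounded sequence $x=(x_t)_{t\ge0}$ put
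$$m_T(x)=(1-\lambda)\sum_{t\ge0}\lambda^tx_t,\qquad \bar x_n=\frac1n\sum_{t<n}x_t .$$
For $y,z\ge1$ put
$$\rho(y,z)=1-\frac{\min\{y,z\}}{\max\{y,z\}}=1-e^{-|\log y-\log z|}.$$
This is a metric on $[1,\infty)$.

**LEMMA 2.1.**

(a) *Let $u_0\ge u_1\ge\dots\ge0$ and $K\ge0$. If all partial sums of $(x_t)$ are at least $-K$, then all partial sums of $(u_tx_t)$ are at least $-Ku_0$.*

(b) *If $|x_t|\le M$ for all $t$, then $|m_y(x)-m_z(x)|\le2M\rho(y,z)$.*

*Proof.* Part (a) is summation by parts. For (b), let $y\le z$. Each weight in $m_z$ is at least $(y+1)/(z+1)\ge y/z$ times the corresponding weight in $m_y$. Hence the two weight vectors differ by at most $2(1-y/z)$ in $\ell^1$. ∎

We consider the following condition on a pseudometric $d$ on $[1,\infty)$.

**(MN)** *For every $R>1$ there is a sequence $y_i\to\infty$ such that $y_{i+1}\le Ry_i$ for all $i$ and $\sum_i d(y_i,y_{i+1})<\infty$.*

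**LEMMA 2.2.** *If $d$ satisfies (MN), there is a sequence $(T_k)$ with $2\le T_{k+1}/T_k\le4$ and $\sum_kd(T_k,T_{k+1})<\infty$.*

*Proof.* Take $(y_i)$ for $R=2$. Starting from its first term, repeatedly select the next term that is at least twice the last selected one. The triangle inequality gives summability. ∎

## 3. THE MODEL AND STATEMENT OF RESULTS

A *stochastic game* is given by:

- a standard Borel space $S$ of states;
- standard Borel spaces $A$ and $B$ of actions for players 1 and 2;
- a Borel transition function $q:S\times A\times B\to\Delta(S)$;
- a bounded Borel function $f:S\times A\times B\to\mathbb R$, the payoff from player 2 to player 1.

The players move simultaneously and observe all states and past actions. Strategies are universally measurable and may be randomized. Let $Z_t$ and $X_t$ be the state and the payoff at stage $t\ge0$, and put $\gamma_n(s,\sigma,\tau)=E_{s,\sigma,\tau}\bar X_n$.

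We assume throughout that, for every $T$, the game with payoff $E\,m_T(X)$ has a universally measurable value function $V_T$. We also assume that both players have strategies in it that are $\varepsilon$-optimal for all initial states. The *distance function* of the game is the pseudometric
$$(y,z)\mapsto\|V_y-V_z\|\qquad(y,z\ge1).$$

A *DP problem* is a game in which $B$ is a singleton. The assumptions just made then hold automatically (Bertsekas and Shreve, 1978, Chapters 7 and 9). The upper and lower long-run average values of a DP problem are
$$\bar V(s)=\sup_\sigma\limsup_n\gamma_n(s,\sigma),\qquad \underline V(s)=\sup_\sigma\liminf_n\gamma_n(s,\sigma).$$

A game *has a value* $V$ if for every $\varepsilon>0$ there are strategies $\sigma^*,\tau^*$ and an integer $N$ such that, for all $s,\sigma,\tau$:

**(U)** $\gamma_n(s,\sigma^*,\tau)\ge V(s)-\varepsilon$ and $\gamma_n(s,\sigma,\tau^*)\le V(s)+\varepsilon$ for all $n\ge N$;

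**(L)** $E_{s,\sigma^*,\tau}\liminf_n\bar X_n\ge V(s)-\varepsilon$ and $E_{s,\sigma,\tau^*}\limsup_n\bar X_n\le V(s)+\varepsilon$.

A discounted mean is a convex combination of the means $\bar X_n$, with vanishing weight on each fixed $n$. Hence (U) implies that $V_T\to V$ uniformly. In a DP problem it also implies $\underline V=\bar V=V$.

In our notation, the general existence theorem reads as follows.

**THEOREM 3.1** (Mertens and Neyman, 1981, Section 4). *A stochastic game whose distance function satisfies (MN) has a value.*

Our first result is its converse.

**THEOREM A.** *For every stochastic game $\Gamma$ there is a stochastic game $\Gamma'$, with countable state and action sets and with the same distance function, such that $\Gamma'$ has a value iff this function satisfies (MN).*

*If the discounted values of $\Gamma$ converge uniformly and (MN) fails, then $\Gamma'$ has a state $s$, and player 2 has a pure strategy $\tau$, such that*
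$$\sup_\sigma E_{s,\sigma,\tau}\liminf_n\bar X_n<\lim_{T\to\infty}V'_T(s).$$

**COROLLARY B.** *Let $\mathcal P$ be any set of pseudometrics such that every game with distance function in $\mathcal P$ has a value. Then every distance function in $\mathcal P$ satisfies (MN).*

Corollary B is immediate from Theorem A. With one player, less is needed.

**THEOREM C.** *In a DP problem, suppose there are numbers $T_k\ge1$ and $\varepsilon_k>0$ such that*
$$\|V_{T_{k+1}}-V_{T_k}\|\le\varepsilon_k,\qquad \sum_k\varepsilon_k<\infty,\qquad 2\le\frac{T_k}{T_{k-1}}\le\frac1{\sqrt{\varepsilon_k}} .$$
*Then the problem has a value, and $\sigma^*$ can be taken pure and Markov.*

By Lemma 2.2, (MN) implies this hypothesis: take $\varepsilon_k=\|V_{T_{k+1}}-V_{T_k}\|+2^{-k}$ and discard finitely many terms. Remark 7.1 shows that the hypothesis is strictly weaker than (MN).

A *rate* is a nonincreasing function $\omega:[1,\infty)\to(0,1/e]$ such that $\omega(T)\to0$ and $T\omega(T)$ is nondecreasing. Every rate is locally Lipschitz. A game *converges at rate $\omega$* if $\|V_T-V\|=O(\omega(T))$ for some function $V$.

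**THEOREM D.** *For a rate $\omega$, the following are equivalent:*

(i) $\displaystyle\int_1^\infty\frac{\omega(T)}{\log(1/\omega(T))}\,\frac{dT}T<\infty$;

(ii) *every DP problem that converges at rate $\omega$ has a value;*

(iii) *$\underline V=\bar V$ in every DP problem that converges at rate $\omega$.*

*If the integral diverges, there is a deterministic problem that converges at rate $\omega$ and has $\bar V(s)=1$, $\underline V(s)=0$ at some state $s$. It has countably many states, three actions, and payoffs in $[0,1]$.*

**THEOREM E.** *For a rate $\omega$, every stochastic game that converges at rate $\omega$ has a value iff*
$$\int_1^\infty\omega(T)\,\frac{dT}T<\infty .$$
*If the integral diverges, there is a game with countable state and action sets that converges at rate $\omega$ and has a state at which player 1 can secure the limit in neither of the senses (U) and (L).*

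The "if" part of Theorem E is due to Mertens and Neyman.

## 4. A GAME WITH PRESCRIBED DISCOUNTED VALUES

Let $d$ be a pseudometric on $[1,\infty)$ such that
$$d\le\rho/5. \tag{4.1}$$
Let $I$ be the set of rational numbers in $[1,\infty)$. The game $\Gamma_d$ has the state set $I\cup\{\top,\bot\}$. The states $\top$ and $\bot$ are absorbing, with payoffs $1$ and $-1$.

At a state $x\in I$, player 1 announces a horizon $y\in I$. Simultaneously, player 2 chooses a pair $z_1\le z_2$ in $I\cup\{\infty\}$. Put $g=-d(x,y)\in[-1/5,0]$. The outcome is one of the following.

| Outcome | Condition | Payoff | Next state |
|---|---|---|---|
| high | $y<z_1$ | $(3g+1)/2$ | $\bot$ with probability $1/(2y)$, otherwise $x$ |
| move | $z_1\le y<z_2$ | $g$ | $\bot$ with probability $d(x,y)$, otherwise $y$ |
| low | $y\ge z_2$ | $(3g-1)/2$ | $\top$ with probability $1/(2y)$, otherwise $x$ |

All payoffs lie in $[-1,1]$.

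**LEMMA 4.1.** *In $\Gamma_d$ we have $V_z(x)=-d(x,z)$ for all $x\in I$ and $z\ge1$. The distance function of $\Gamma_d$ is $d$.*

*Proof.* First let $z\in I$. Define $W(x)=-d(x,z)$, $W(\top)=1$ and $W(\bot)=-1$. For a state $x$ and a pair of actions, put
$$D=\text{payoff}+z\,E[W(\text{next state})]-(z+1)W(x).$$
With $g'=W(x)$, direct calculation gives
$$D_{\rm high}=\tfrac32(g-g')-\tfrac{1+g'}2\Big(\frac zy-1\Big),\qquad D_{\rm low}=\tfrac32(g-g')-\tfrac{1-g'}2\Big(1-\frac zy\Big). \tag{4.2}$$

Suppose player 1 announces $y=z$. Then both expressions vanish. A move also gives $D=0$, since the payoff is $g$ and the expectation of $W$ at the next state is $-d(x,z)=g$.

Suppose player 2 chooses $(z,z)$. The outcome is then high if $y<z$ and low otherwise. By (4.1),
$$\tfrac32(g-g')\le\tfrac32d(y,z)\le\tfrac3{10}\rho(y,z).$$
The term subtracted in the relevant expression of (4.2) is at least $\frac25\rho(y,z)$. Hence $D\le0$.

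Multiplying these one-stage relations by the discount weights and summing shows that each player guarantees $W$ in the game with horizon $z$.

Now let $z$ be irrational. By Lemma 2.1(b), the optimal strategies for nearby rational horizons are nearly optimal at $z$. The formula extends to $z$ because $d$ is continuous, by (4.1).

Finally, $I$ is dense, so $\|V_y-V_z\|=\sup_{x\in I}|d(x,y)-d(x,z)|=d(y,z)$. ∎

**LEMMA A1.** *Suppose $d$ satisfies (4.1) and violates (MN). Then there is $c>0$ such that, from every state $x\in I$ of $\Gamma_d$, player 2 has a pure strategy $\tau$ with*
$$E_{x,\sigma,\tau}\liminf_n\bar X_n\le-c\qquad\text{for all }\sigma.$$

**PROPOSITION 4.1.** *Lemma A1 implies Theorem A.*

*Proof.* Let $M>0$ bound the absolute payoffs of $\Gamma$, and put $d(y,z)=\|V_y-V_z\|/(10M)$. By Lemma 2.1(b), $d$ satisfies (4.1). Let $\Gamma'$ be $\Gamma_d$ with its payoffs multiplied by $10M$. By Lemma 4.1, $\Gamma'$ and $\Gamma$ have the same distance function.

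If (MN) holds, $\Gamma'$ has a value by Theorem 3.1. Suppose that it fails. If the discounted values of $\Gamma$ do not converge uniformly, neither do those of $\Gamma'$, and so $\Gamma'$ has no value.

If they do converge uniformly, then $d(x,z)\to0$ as $x,z\to\infty$. For large $x\in I$, the limit of the discounted values of $\Gamma_d$ at $x$ is therefore greater than $-c$. By Lemma A1, player 1 cannot secure this limit in the sense (L). The limit is the only candidate for a value, so $\Gamma'$ has none. ∎

## 5. THE PROOF OF LEMMA A1

Fix an initial state in $I$ and a pure strategy for each player. The only chance moves are absorptions. Hence there is a single infinite history along which no absorption occurs.

At stage $t$ of this history, let $\xi_t$ be the payoff and $p_t$ the probability of absorption. Let $e_t=p_t$ if that absorption is in $\top$, and $e_t=-p_t$ if it is in $\bot$. Put
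$$w_n=\prod_{t<n}(1-p_t),\qquad G_n=\sum_{t<n}w_te_t .$$
Then $\sum_{t<n}w_tp_t=1-w_n$ and $|G_n|\le1$. Moreover,
$$EX_t=G_t+w_t\xi_t,\qquad E\liminf_n\bar X_n=G_\infty+w_\infty\liminf_n\bar\xi_n. \tag{5.1}$$

Let $r>1$ be rational, and put $\kappa=1-1/r$. We say that player 2 *uses the threshold $z$* if he chooses the pair $(z/r,\,rz)$.

**LEMMA 5.1.** *Suppose player 2 uses the threshold $z$ at stage $t$, and put $\theta_t=1/z$. If the outcome is a move, then $e_t+\theta_t\xi_t\le-p_t$. Otherwise,*
$$e_t+\theta_t\xi_t\le-\kappa\max\{p_t,\theta_t/2\}.$$

*Proof.* For a move, $\xi_t\le0$ and $e_t=-p_t$.

For a high outcome, $\xi_t\le1/2$ and $p_t\ge r\theta_t/2$. Hence $e_t+\theta_t\xi_t\le-p_t+p_t/r=-\kappa p_t$, and $p_t$ is the larger term in the maximum.

For a low outcome, $\xi_t\le-1/2$ and $p_t\le\theta_t/(2r)$. Hence $e_t+\theta_t\xi_t\le-\kappa\theta_t/2$, and $\theta_t/2$ is the larger term. ∎

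*Proof of Lemma A1.* Let $R>1$ be a ratio for which (MN) fails. Choose a rational $r>1$ with $r^3\le R$, and put $\delta=\kappa/8$.

*The strategy.* Player 2 plays in rounds $i=1,2,\dots$. Round $i$ begins at stage $t_i$, where $t_1=0$. Its first threshold is an integer $z\ge r$ so large that
$$\frac{2t_i+2+1/\kappa}{z}\le\frac{\delta}{2^{i+1}}. \tag{5.2}$$
He keeps the threshold until a move occurs. After a move to $y$, he changes it to $r^2y$.

The next round begins at the first $n>t_i$ for which
$$\sum_{t<n}(\xi_t+\delta)<0. \tag{5.3}$$
If there is no such $n$, round $i$ lasts forever.

Every strategy of player 1 is a mixture of pure strategies, so it is enough to consider a pure one.

*The estimate.* Let $\chi_t$ be $1$ if the outcome at stage $t$ is a move, and $0$ otherwise. Lemma 5.1 gives, in both cases,
$$e_t+\delta p_t+\delta\theta_t\le-\theta_t(\xi_t+\delta)+\theta_t\chi_t. \tag{5.4}$$

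Within a round, each move multiplies the threshold by at least $r$. Hence $w_t\theta_t$ is nonincreasing during round $i$, and the sum of $\theta_t\chi_t$ over the round is at most $\theta_{t_i}/\kappa$.

Inequality (5.3) fails until the round ends, and $-1\le\xi_t+\delta\le2$. Therefore all partial sums of $\xi_t+\delta$ that start at $t_i$ and stay within the round are at least $-(2t_i+2)$. By Lemma 2.1(a), the corresponding partial sums of $w_t\theta_t(\xi_t+\delta)$ are at least $-(2t_i+2)\theta_{t_i}$.

Multiply (5.4) by $w_t$, sum over $t<n$, and apply (5.2) in each round. For every $n$ we obtain
$$G_n+\delta(1-w_n)+\delta\sum_{t<n}w_t\theta_t\le\frac\delta2. \tag{5.5}$$

*The conclusion.* We claim that if $w_\infty>0$, then there are infinitely many rounds. Indeed, $w_\infty>0$ implies $\sum p_t<\infty$. By (5.5) it also implies $\sum\theta_t<\infty$, so the thresholds tend to infinity.

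If some round lasted forever, it would therefore contain infinitely many moves, to states $y_1,y_2,\dots$. These satisfy $ry_j\le y_{j+1}<r^3y_j$, so $y_j\to\infty$. The move to $y_{j+1}$ starts from the state $y_j$. Consequently
$$\sum_jd(y_j,y_{j+1})\le\sum_tp_t<\infty,$$
contrary to the choice of $R$. This proves the claim.

Thus either $w_\infty=0$, or (5.3) holds infinitely often and $\liminf\bar\xi_n\le-\delta$. In both cases (5.1) and (5.5) give
$$E\liminf_n\bar X_n\le\frac\delta2-\delta(1-w_\infty)-\delta w_\infty=-\frac\delta2 .$$
Take $c=\delta/2$. ∎

## 6. THE ONE-PLAYER CASE

In this section we prove Theorem C. Scaling the payoffs down preserves the hypothesis, so we may assume $|f|\le1$. Discarding finitely many terms, we may also assume $\varepsilon_k\le1/3$.

Put $U_k=V_{T_k}$. These functions converge uniformly to a function $V$. Write $q_ah(s)$ for the integral of $h$ with respect to $q(s,a)$. The Bellman equation for horizon $T_k$ is
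$$\sup_a\big\{f(s,a)-U_k(s)+T_k\,[q_aU_k(s)-U_k(s)]\big\}=0. \tag{6.1}$$

Choose a universally measurable rule $\pi_k:S\to A$ that attains this supremum within $\varepsilon_k$ at every state. Let $P_k$ be its transition operator, and put $g_k(s)=f(s,\pi_k(s))-U_k(s)$. Then
$$g_k+T_k(P_kU_k-U_k)\ge-\varepsilon_k. \tag{6.2}$$

We compare (6.2) with the Bellman equations of the two neighboring horizons. The shorter horizon limits the loss of value. The longer horizon limits the shortfall in current payoffs.

**LEMMA 6.1.** *For every $k\ge1$ there are universally measurable functions $H_k$ and $b_k$ such that*
$$\|H_k-U_k\|\le\varepsilon_{k-1},\qquad P_kH_k\ge H_k-\frac{2(\varepsilon_k+\varepsilon_{k-1})}{T_k}, \tag{6.3}$$
$$\|b_k\|\le2T_k\varepsilon_k,\qquad g_k+3\varepsilon_k\ge P_kb_k-b_k. \tag{6.4}$$

*Proof.* Write $T=T_k$, $P=P_k$ and $e=PU_k-U_k$. For $j=k\pm1$ put $\beta=U_j-U_k$. Evaluating (6.1) for the index $j$ at the action $\pi_k(s)$ gives
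$$g_k-\beta+T_j\,e+T_j(P\beta-\beta)\le0. \tag{6.5}$$

Let $j=k-1$, so that $T_j\le T/2$. Subtracting (6.5) from (6.2) gives
$$(T-T_j)\,e-T_j(P\beta-\beta)\ge-\varepsilon_k-\varepsilon_{k-1}.$$
Hence $H_k=U_k-\frac{T_j}{T-T_j}\beta$ satisfies (6.3).

Let $j=k+1$, so that $R=T_j/T\ge2$. By (6.2), $T_je\ge-R(g_k+\varepsilon_k)$. Substituting in (6.5) gives
$$(R-1)g_k+(R+1)\varepsilon_k\ge RT(P\beta-\beta).$$
Hence $b_k=\frac{RT}{R-1}\beta$ satisfies (6.4). ∎

Fix a large $K$. Let $\sigma^*$ use $\pi_K$ for $\lceil T_K\rceil$ stages, then $\pi_{K+1}$ for $\lceil T_{K+1}\rceil$ stages, and so on. This strategy is pure and Markov.

Call the stages at which $\pi_k$ is used *block $k$*, and let $k(t)$ be the block of stage $t$. Put
$$Y_t=U_{k(t)}(Z_t),\qquad \Sigma=\sum_{k\ge K-1}\varepsilon_k .$$
Note that $X_t=Y_t+g_{k(t)}(Z_t)$.

**LEMMA 6.2.** *Under $\sigma^*$, from every initial state $s$, the sequence $Y_t$ converges almost surely, and $EY_t\ge V(s)-13\Sigma$ for all $t$.*

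*Proof.* By (6.3), the negative drift of $H_k(Z_t)$ over block $k$ totals at most $4(\varepsilon_k+\varepsilon_{k-1})$. At the end of the block we pass to $H_{k+1}$, and $\|H_{k+1}-H_k\|\le2\varepsilon_k+\varepsilon_{k-1}$.

Thus $H_{k(t)}(Z_t)$ becomes a bounded submartingale when we add deterministic nonnegative increments whose sum is at most $11\Sigma$. It therefore converges almost surely. Since $\|H_k-U_k\|\to0$, so does $Y_t$.

The bound on $EY_t$ follows from $\|H_K-V\|\le\Sigma$ and $\|H_k-U_k\|\le\Sigma$ for $k\ge K$. ∎

**LEMMA 6.3.** *Under $\sigma^*$, from every initial state,*
$$E\,\frac1n\sum_{t<n}g_{k(t)}(Z_t)\ge-3\Sigma-4\sqrt\Sigma-\frac{4T_K}n\qquad\text{for all }n, \tag{6.6}$$
*and*
$$\liminf_n\frac1n\sum_{t<n}g_{k(t)}(Z_t)\ge0\qquad\text{almost surely.} \tag{6.7}$$

*Proof.* By (6.4), the expected sum of $g_k(Z_t)$ over the first $m$ stages of block $k$ is at least $-3\varepsilon_km-4T_k\varepsilon_k$. By hypothesis, $T_k\varepsilon_k\le\sqrt{\varepsilon_k}\,T_{k-1}$. If stage $n-1$ lies in block $l$, then
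$$\sum_{K<k\le l}T_{k-1}\le n. \tag{6.8}$$
Summing over the blocks gives (6.6).

For (6.7), fix $\eta\in(0,1/2]$. In block $k$ put
$$\alpha=\frac{\eta}{2T_k\varepsilon_k},\qquad h=1+\alpha b_k,\qquad \phi=g_k+3\varepsilon_k+6\eta .$$
Then $|h-1|\le\eta$, and so $|1/h-1|\le2\eta$. Also $|g_k+3\varepsilon_k|\le3$. Hence (6.4) gives
$$P_kh\le h+\alpha(g_k+3\varepsilon_k)\le h(1+\alpha\phi)\le he^{\alpha\phi}.$$

Let $t_k$ be the first stage of block $k$. During the block, the process
$$h(Z_t)\exp\Big(-\alpha\sum_{t_k\le i<t}\phi(Z_i)\Big)$$
is a positive supermartingale. By the maximal inequality, the probability that some partial sum of $\phi(Z_i)$ in the block falls below $-\eta T_{k-1}$ is at most
$$3e^{-\alpha\eta T_{k-1}}\le3\exp\Big(-\frac{\eta^2}{2\sqrt{\varepsilon_k}}\Big)\le\frac{24\,\varepsilon_k}{\eta^4}.$$

These bounds are summable in $k$. Almost surely, therefore, such a fall occurs in only finitely many blocks. By (6.8), the lower limit in (6.7) is at least $-7\eta$. Now let $\eta$ tend to $0$ along a sequence. ∎

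*Proof of Theorem C.* Lemmas 6.2 and 6.3 give, for every $s$,
$$\gamma_n(s,\sigma^*)\ge V(s)-16\Sigma-4\sqrt\Sigma-\frac{4T_K}n,\qquad E_{s,\sigma^*}\liminf_n\bar X_n\ge V(s)-13\Sigma .$$
Since $\Sigma\to0$ as $K\to\infty$, these are the lower bounds in (U) and (L).

For the upper bounds, divide (6.1) by $T_k$ and let $k\to\infty$. This gives $q_aV\le V$ for every action $a$. Thus $V(Z_t)$ is a bounded supermartingale under every strategy.

With $h=T_kU_k$, equation (6.1) also gives
$$f(s,a)\le V(s)+\|U_k-V\|+h(s)-q_ah(s).$$
Sum this inequality along the play. The last two terms add up to a bounded quantity plus a martingale with bounded increments. Taking expectations gives
$$\gamma_n(s,\sigma)\le V(s)+\|U_k-V\|+\frac{2T_k}n .$$
The strong law for martingales gives
$$E_{s,\sigma}\limsup_n\bar X_n\le V(s)+\|U_k-V\| .$$
Both hold for all $s$ and $\sigma$, and $k$ is arbitrary. ∎

## 7. AN APPLICATION TO RATES OF CONVERGENCE

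*Proof of Theorem D.* The implication (ii) ⇒ (iii) was noted in Section 3.

*Proof that (i) implies (ii).* Suppose $\|V_T-V\|\le C\omega(T)$. Starting from a large $T_0$, define
$$\omega_k=\omega(T_k),\qquad T_{k+1}=T_k\,\omega_k^{-1/3},\qquad \varepsilon_k=2C\omega_k .$$
Then $\|V_{T_{k+1}}-V_{T_k}\|\le\varepsilon_k$. If $T_0$ is large enough, we also have
$$2\le T_k/T_{k-1}\le\omega_k^{-1/3}\le\varepsilon_k^{-1/2}.$$

Since $T\omega(T)$ is nondecreasing, on $[T_k,T_{k+1}]$ we have $\omega\ge\omega_{k+1}\ge\omega_k^{4/3}$. The part of the integral in (i) over this interval is therefore at least
$$\frac{\omega_{k+1}}{\frac43\log(1/\omega_k)}\cdot\frac13\log(1/\omega_k)=\frac{\omega_{k+1}}4 .$$
Hence $\sum\varepsilon_k<\infty$, and Theorem C applies.

*Proof that (iii) implies (i).* Suppose the integral diverges. Then $T\omega(T)\to\infty$. Choose $T_0$ with $T_0\omega(T_0)\ge1$. Writing $\omega_k=\omega(T_k)$, choose $T_{k+1}$ so that
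$$T_{k+1}\omega_{k+1}=T_k/\omega_k^3 .$$
The sequence $T_k$ increases to infinity.

We have $dT/T=d\log(T\omega)-d\omega/\omega$, and both terms are nonnegative. On $[T_k,T_{k+1}]$, the function $\log(T\omega)$ increases by $4\log(1/\omega_k)$. The first term therefore contributes at most $4\omega_k$ to the integral over this interval. The second contributes at most $\omega_k$. It follows that
$$\sum_k\omega_k=\infty. \tag{7.1}$$

Put $a_k=\lceil T_k\omega_k\rceil$ and $n_k=\lceil T_{k+1}/\omega_{k+1}\rceil$. The integers $a_k$ are strictly increasing.

We now define the problem. Each state carries a *level* $v\in(0,1]$. In the state $(v,\mathrm{wait},i)$, $i\ge0$, the payoff is $0$. In the state $(v,\mathrm{earn},i)$, $i\ge1$, the payoff is $v$. There are three actions.

- *Restart* leads to $(v,\mathrm{wait},0)$.
- *Continue* leads from $(v,\mathrm{wait},i)$ to $(v,\mathrm{wait},i+1)$. It leads from $(v,\mathrm{earn},i)$ to $(v,\mathrm{earn},i-1)$ if $i>1$, and acts as a restart if $i=1$.
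- *Harvest* leads from $(v,\mathrm{wait},a_k)$ to $((1-\omega_{k+1})v,\mathrm{earn},n_k)$. We call this a harvest of type $k$. In all other states it acts as a restart.

Keep only the countably many states that can be reached from $s=(1,\mathrm{wait},0)$.

The level never rises, so $V_T\le v$ at every state of level $v$. Let $T\in[T_k,T_{k+1}]$. From any state the decision maker can restart, wait, make a harvest of type $k$, and earn for $n_k$ stages. Since $\lambda^{n}\le T/n$, this gives
$$v-V_T\le\omega_{k+1}+\frac{a_k+2}T+\frac T{n_k}\le3\omega(T)+\frac3T=O(\omega(T)).$$
Thus $V_T$ converges to the level at rate $\omega$. By Corollary D of Lehrer and Monderer (1994b), a uniform limit of the discounted values is the Markov upper long-run average value. Hence $\bar V(s)=1$.

Now fix any strategy from $s$, possibly randomized. Let $u_j$ be the level just before the first harvest of type $j$, with $u_j=0$ if there is no such harvest. The total fall of the level is at most $1$, so $\sum_j\omega_{j+1}u_j\le1$ on every play. By (7.1),
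$$\liminf_jEu_j=0 .$$

Consider the first $a_{j+1}$ stages. No harvest of type greater than $j$ pays anything during them. Harvests of type $j$ pay at most $u_j$ per stage.

A harvest of type $k<j$ made at level $v$ pays at most $vn_k$ in total, and it lowers the level by $v\omega_{k+1}$. All such harvests together therefore pay at most
$$\max_{k<j}\frac{n_k}{\omega_{k+1}}\le\frac{2T_j}{\omega_j^2}\le2\omega_ja_{j+1}.$$
Hence the expected average payoff over the first $a_{j+1}$ stages is at most $Eu_j+2\omega_j$. It follows that $\underline V(s)=0$. ∎

*Proof of Theorem E.* If the integral converges, the sequences $y_i=R^i$ verify (MN), and Theorem 3.1 applies.

Suppose it diverges, so that $T\omega(T)\to\infty$. Define
$$d(y,z)=\tfrac15\min\{\rho(y,z),\ \omega(\min\{y,z\})\}.$$

We check that $d$ is a pseudometric. Let $y\le w\le z$. Both $d(y,w)$ and $d(w,z)$ are at most $d(y,z)$. The remaining inequality, $d(y,z)\le d(y,w)+d(w,z)$, follows from the triangle inequality for $\rho$ and from
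$$\omega(w)\ge\omega(y)\,y/w\ge\omega(y)-\rho(y,w).$$

Clearly $d$ satisfies (4.1). By Lemma 4.1, the game $\Gamma_d$ converges at rate $\omega$, and its limit is $V(x)=-\omega(x)/5$ for $x\in I$. Thus $V(x)\to0$ as $x\to\infty$.

*The sense (L).* If $2\le T_{k+1}/T_k\le4$, then $d(T_k,T_{k+1})=\omega(T_k)/5$. The sum of these numbers diverges because the integral does. By Lemma 2.2, $d$ violates (MN). By Lemma A1, player 1 cannot secure $V(x)$ in the sense (L) when $x$ is large.

*The sense (U).* We show that from no $x\in I$ can player 1 secure more than $-1/1600$. Take $r=2$, so that $\kappa=1/2$. Put
$$z_j=8^j,\qquad L_j=\lceil z_j\omega(z_j)\rceil .$$
Then $\sum_jL_j/z_j=\infty$, and $L_j/z_j\le2\omega(z_j)$ for large $j$.

Fix a large $J$ with $z_J\ge4x$. Player 2 uses the threshold $z_J$ for $L_J$ stages, then $z_{J+1}$ for $L_{J+1}$ stages, and so on. He stops at the end of a block, at a stage $n$ for which
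$$\Theta=\sum_{t<n}\theta_t\in[1/20,\,1/10].$$
From stage $n$ on he always chooses the pair $(1,\infty)$, so that every outcome is a move.

Fix a pure strategy of player 1, and use the notation of Section 5. By Lemma 5.1,
$$e_t+\theta_t\xi_t\le-p_t/2\le0\qquad(t<n). \tag{7.2}$$

Consider the block with threshold $z_j$. If it contains no move, Lemma 5.1 shows that the sum of $e_t+\theta_t\xi_t$ over it is at most $-L_j/(4z_j)$.

Otherwise its first move leads from a state at most $z_j/4$ to a state at least $z_j/2$. The absorption probability of that move is at least $\omega(z_j)/5$. In both cases the sum over the block is at most $-L_j/(10z_j)$.

Together with (7.2), this gives
$$\sum_{t<n}w_t(e_t+\theta_t\xi_t)\le-\max\Big\{\frac{w_n\Theta}{10},\ \frac{1-w_n}2\Big\}\le-\frac\Theta{20}.$$

A low outcome has $p_t\le\theta_t/4$, so $G_t\le\Theta/4$ for $t\le n$. From stage $n$ on, all non-absorbed payoffs are nonpositive and all new absorptions are in $\bot$. Hence $EX_m\le G_n$ for $m\ge n$. By (5.1), for every $m\ge n$,
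$$EX_m+\sum_{t<n}\theta_tEX_t\le-\frac\Theta{20}+\frac{\Theta^2}4\le-\frac1{800}. \tag{7.3}$$
The numbers $n$ and $\theta_t$ do not depend on player 1's strategy. So (7.3) holds for his randomized strategies too.

Suppose that some $\sigma$ satisfies $\gamma_m(x,\sigma,\tau)\ge-\varepsilon$ for all $\tau$ and all $m\ge N$, where $\varepsilon>0$. Then all partial sums of $EX_t+\varepsilon$ are at least $-N$. By Lemma 2.1(a),
$$\sum_{t<n}\theta_tEX_t\ge-\varepsilon-N/z_J .$$
Averaging (7.3) over $m$ now gives $-2\varepsilon-N/z_J\le-1/800$. Letting $J\to\infty$, we get $\varepsilon\ge1/1600$.

For large $x$, therefore, player 1 cannot secure $V(x)$ in the sense (U) either. ∎

*Remark 7.1.* Let $\omega$ be a rate for which the integral in Theorem D converges and the integral in Theorem E diverges. An example is $\omega(T)=1/(\log T\,\log\log T)$ for large $T$.

Consider the disjoint union, over $m\ge1$, of the deterministic paths that pay $\omega(m)$ for $m$ stages and $0$ thereafter. Here
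$$\|V_T\|\le\sup_m\omega(m)\min\{1,m/T\}\le\omega(T).$$
So the hypothesis of Theorem C holds, as in the proof of Theorem D.

On the other hand, evaluate the discounted values at the start of the path with $m=\lceil T\rceil$. For all large $T$ and all $T'\ge2T$, this gives $\|V_T-V_{T'}\|\ge\omega(T)/10$. By Lemma 2.2, (MN) fails. Thus Theorem C strictly extends the one-player case of Theorem 3.1.
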